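# Early Loss of Privacy due to Nearly Singular Dependency in Gaussian Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymized traces can be re-identified by statistical matching, and dependency between users makes this easier. For $n$ users with Gaussian traces, in fully connected groups of size $s$, Takbiri et al. showed that an adversary who knows the correlation coefficients identifies a given user from about $n^{4/(s(s+1))}$ observations. We ask when the *first* user is identified, and how many users are identified after $m$ observations. If the correlations range over all valid values, the first user is identified after a number of observations that does not grow with $n$. For every connected group graph, all users stay anonymous with high probability if and only if $m<2\nu$, where $\nu$ is the size of the smallest closed neighborhood of an edge. For larger $m$, the number of exposed users follows a power law whose exponent depends on whether the graph is bipartite. Without the correlation coefficients, the first exposure in fully connected groups takes $n^{1/s+o(1)}$ observations.

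## I. Introduction

Internet of Things services collect traces of their users' activity. A common protection is to publish each trace under a pseudonym that is replaced every $m$ samples. An adversary who knows the users' statistics can try to match traces to names. Since frequent replacement reduces utility, the designer wants the largest safe $m$.

For independent users, the limits of such matching were studied in [2]–[4]; for Gaussian traces with unknown assignment of means, the adversary needs about $n^2$ observations. Dependent users were treated in [1], [5], [6]. For Gaussian traces in groups of size $s$, [1] shows that $n^{2/s+\alpha}$ observations suffice when the association graph is known, and $n^{4/(s(s+1))+\alpha}$ when the correlation coefficients are also known. These statements concern one user chosen in advance.

Related work on alignment recovers a hidden permutation as a whole, for Gaussian databases [7], point clouds [8], multiple views [9] and covariance matrices [10]. It is known that a nearly singular covariance makes low-dimensional records matchable: see [8], and the example of a near-linear constraint in [9]. In [7]–[9] the covariance is prescribed and shared by all objects, and the task is to link records. In [1] each group has its own random covariance, and the task is to name its members.

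In this paper, we ask how long *every* user is safe. The authors of [1] remark that the Cauchy–Schwarz inequality bounds the possible correlations, and that this does not affect their results. We show that the boundary of the set of valid correlations decides the new question. For fully connected groups with $s\ge3$, the number of exposed users is

$$
\begin{cases}
0,& m<2s,\\
n^{1-2s/m+o(1)},& 2s<m\le s(s+2),\\
n^{\frac{s}{s+2}+o(1)}\,m^{\frac{s(s+1)}{2(s+2)}},& s(s+2)\le m\le n^{\frac4{s(s+1)}}.
\end{cases}
$$

We also obtain the first-exposure threshold and the last regime for every connected graph. The main step is to bound the probability that some principal minor of a sparse random correlation matrix is small. Volumes near determinantal hypersurfaces were studied for a different statistical purpose in [11].

Section II gives the framework, and Section III contains the analysis and the theorems. Section IV compares them with earlier results, and Section V concludes.

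## II. Framework

User $u\in\{1,\dots,n\}$ has the trace $\mathbf X_u=[X_u(1),\dots,X_u(m)]^T$. The adversary observes $\mathbf Y_1,\dots,\mathbf Y_n$, where $\mathbf Y_{\Pi(u)}=\mathbf X_u$ and $\Pi$ is a uniformly random permutation.

### A. Models and Metrics

*Association Graph:* The users form $n/s$ groups. Each is a copy of a fixed connected graph $H=(V,E)$ with $V=\{1,\dots,s\}$ and $s\ge2$. Let $\Gamma(i)$ consist of $i$ and its neighbors, and put

$$
\nu=\min_{ii'\in E}|\Gamma(i)\cup\Gamma(i')|,\qquad d=s+|E|,\qquad
w=\begin{cases}(s+1)/2,&H\text{ bipartite},\\ (s+2)/2,&\text{otherwise.}\end{cases}
$$

*Data Points Model:* Let $\Omega$ be the set of positive definite matrices with unit diagonal that vanish on the non-edges of $H$. It is a bounded convex open subset of $\mathbb R^E$. The groups have independent parameters $\theta^j=(\mu^j,R^j)$ with a density $f$ on $[-1,1]^s\times\Omega$ satisfying

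$$0<\delta_1\le f\le\delta_2<\infty.$$

Given the parameters, the groups are independent, and the data points of group $j$ are i.i.d. $\mathcal N(\mu^j,R^j)$ over time. We write $\theta=(\mu,R)$ for $\theta^1$.

In [1], the correlations are drawn independently from a density bounded above and below on its support. Our model takes this support to be the full range and retains the draws that form a valid covariance matrix.

*Adversary Model:* Both adversaries of [1] are considered. The *informed* adversary knows all the $\theta^j$. The *graph-only* adversary knows the means but not the $R^j$. Both know the association graph, $f$ and $\mathbf Y$. Let $\mathcal K$ denote the adversary's knowledge.

**Definition 1.** Fix $\delta\in(0,1)$. User $u$ is *exposed* if $\max_p\mathbb P(\Pi(u)=p\mid\mathcal K)\ge\delta$. Let $N$ be the number of exposed users.

This maximum is the best probability of recovering $X_u(k)$ exactly, so $\delta$ near 1 corresponds to "no privacy" in [1]. The adversary may choose its victims after seeing the data. All results hold for every fixed $\delta$.

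*Notation:* The constants $c,C>0$ do not depend on $n$, and depend on $m$ only when $m$ is fixed. A probability is *negligible* if it is smaller than every power of $1/n$. "W.h.p." means with probability tending to 1. We write $|\cdot|$ for the Euclidean and Frobenius norms and $R_S$ for a principal submatrix, with $\det R_\emptyset=1$. Put $L=(\log n)^2$, $\rho=L/\sqrt m$, and

$$D(\theta,\theta')=|R^{-1/2}(\mu'-\mu)|+|R^{-1/2}(R'-R)R^{-1/2}|.$$

If $D(\theta,\theta')\le1/4$, then $D(\theta',\theta)\le2D(\theta,\theta')$ and $D(\theta,\theta'')\le D(\theta,\theta')+2D(\theta',\theta'')$.

For an ordered $s$-tuple $T$ of distinct traces, let $\theta_T$ be its mean and covariance, and let $\hat\theta_T=(\hat\mu_T,\hat R_T)$ be the sample versions. After whitening, Gaussian and Bernstein tail bounds give $\mathbb P(D(\theta_T,\hat\theta_T)>\rho)\le Ce^{-cL}$ for all $m\ge1$. Hence, except with negligible probability,

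$$D(\theta_T,\hat\theta_T)\le\rho\quad\text{for all }T.\tag{1}$$

## III. Impact of Nearly Singular Groups on Privacy

We begin with one criterion for privacy and one for exposure.

**Lemma 1.** (a) Suppose $\mathcal K'\supseteq\mathcal K$ and an event $B$ satisfy $\max_p\mathbb P(\Pi(u)=p,\,B^c\mid\mathcal K')\le\delta/2$. Then $\mathbb P(u\text{ is exposed})\le2\mathbb P(B)/\delta$.

(b) Suppose the adversary has a rule that either guesses the pseudonym of a designated member of group 1 or abstains. Let $G$ be a set of parameters with probability $\pi_G$, where $n\pi_G\to\infty$. If $\mathbb P(\text{abstain}\mid\theta\in G)=o(1)$ and $\mathbb P(\text{wrong guess})=o(\pi_G)$, then $N\ge cn\pi_G$ w.h.p.

*Proof.* (a) We have $\mathbb P(\Pi(u)=p\mid\mathcal K)\le\delta/2+\mathbb P(B\mid\mathcal K)$. Apply Markov's inequality.

(b) A guess about an unexposed user is wrong with conditional probability at least $1-\delta$. So the probability that $\theta\in G$ and the designated user is unexposed is $o(\pi_G)$. By symmetry this holds for every group. The number of groups with parameters in $G$ is binomial with mean $n\pi_G/s$, and Markov's inequality completes the proof. ∎

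### A. Volume Estimates

The next lemma is the source of the number $\nu$. Define

$$t(R)=\min_{\emptyset\ne S\subseteq V}(\det R_S)^{1/|S|}.$$

**Lemma 2.** (a) For any graph, connected or not, $\int_\Omega(\det R)^{-a}dR<\infty$ when $a<1$.

(b) $\mathbb E\,t(R)^{-a}<\infty$ when $a<\nu$.

*Proof.* (a) Rescale the $i$th row and column by a factor in $[1,2]$, for each $i$. This change of variables has a Jacobian bounded above and below. It therefore suffices to integrate over positive definite matrices with the same zeros and with diagonal entries at most 4.

Fix the off-diagonal entries. The $i$th Cholesky pivot is the $i$th diagonal entry minus a function of the earlier ones. So the map from the diagonal to the pivots is injective with Jacobian 1. The pivots lie in $(0,4]$ and their product is the determinant, which proves (a).

(b) Let $t<1$ and $t(R)\le t$. Choose a minimal nonempty $S$ with $\det R_S\le t^{|S|}$. Then $|S|\ge2$, and $S$ induces a connected graph, since otherwise the determinant would factor. For $A\subseteq S$, define $\gamma(A)$ by

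$$\det R_S/\det R_{S\setminus A}=t^{\gamma(A)}.$$

Minimality gives $\gamma(A)\ge|A|$. If $S\setminus A$ contains no edge, then $\gamma(A)\ge|S|$.

We claim that there is a random edge $\mathbf e$ inside $S$ such that

$$\gamma(A)\ge2\,\mathbb P(\mathbf e\cap A\ne\emptyset)\quad\text{for all }A\subseteq S.\tag{2}$$

A connected graph without two disjoint edges is a star or a triangle, so there are four cases.

- If $S$ contains two disjoint edges, choose one of the two uniformly. The right side of (2) is at most $|A|$.
- If $S$ is a single edge, then $\gamma(A)\ge2$ for every nonempty $A$.
- If $S$ is a larger star, choose uniformly between two of its edges. If $A$ contains the center, then $\gamma(A)\ge2$. Otherwise the right side of (2) is at most $|A|$.
- If $S$ is a triangle, only singletons need checking. The Hadamard–Fischer inequality [14] gives $\det R_S\le\det R_{S\setminus i}\det R_{S\setminus i'}$, so $\gamma(\{i\})+\gamma(\{i'\})\ge3$ for $i\ne i'$. Thus two vertices have $\gamma\ge3/2$. Choose the edge between them with probability $1/2$, and each other edge with probability $1/4$.

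Now fix $R_S$. For $x\notin S$, let $A_x$ be the set of neighbors of $x$ in $S$. The vector $z=(R_{ix})_{i\in A_x}$ satisfies $z^T(R_S^{-1})_{A_x}z<1$. By Jacobi's identity for complementary minors, this ellipsoid has volume at most $Ct^{\gamma(A_x)/2}$.

Every edge inside $S$ has at least $\nu-|S|$ neighbors outside $S$. So (2) gives $\frac12\sum_x\gamma(A_x)\ge\nu-|S|$, and the completions of $R_S$ have volume at most $Ct^{\nu-|S|}$. By (a), the possible $R_S$ have volume at most $C_\eta t^{|S|-\eta}$ for every $\eta>0$. Summing over $S$ gives $\mathbb P(t(R)\le t)\le C_\eta t^{\nu-\eta}$. ∎

Next, we measure small neighborhoods of a parameter. Here $\Delta\in\mathbb R^E$ is viewed as a symmetric matrix supported on the edges.

**Lemma 3.** Let $r,\tau\in(0,1]$.

(a) For $R\in\Omega$, the set $\{\Delta:|R^{-1/2}\Delta R^{-1/2}|\le r\}$ has volume at least $cr^{|E|}(\det R)^{w-1/2}$.

(b) Let $v$ be a unit vector with all $|v_i|\ge c$. For any $z\in\mathbb R^s$ and $a\in\mathbb R$, the set of $\Delta$ with
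$$|\Delta|\le Cr,\qquad|\Delta v-z|\le Cr\sqrt\tau,\qquad|v^T\Delta v-a|\le Cr\tau$$
has volume at most $C'r^{|E|}\tau^{w-1/2}$.

(c) Let $\mathcal E\subset\mathbb R^k$ be a centered ellipsoid of diameter at most $C\ell$, and let $\mathcal Q\subseteq[-1,1]^k$ be a cube of side $\ell$. The set of $x\in\mathcal Q$ with $\operatorname{vol}((x+\mathcal E)\cap[-1,1]^k)\le\beta$ has volume at most $C'\ell^k\beta/\operatorname{vol}\mathcal E$.

*Proof.* (a) Let $\lambda_i\le s$ be the eigenvalues of $R$. On all symmetric matrices, the quadratic form $|R^{-1/2}\Delta R^{-1/2}|^2$ has eigenvalues $1/(\lambda_i\lambda_{i'})$, $i\le i'$. They are at least $s^{-2}$, and their product is $(\det R)^{-(s+1)}$. By interlacing, the restriction to $\mathbb R^E$ has determinant at most $C(\det R)^{-(s+1)}$. This proves the non-bipartite case.

If $H$ is bipartite with sides $V_1,V_2$, let $F$ be the $V_1\times V_2$ block of $\Delta$, and let $P_l=(R^{-1})_{V_l}$. By the triangle inequality, the form is at most $4\operatorname{tr}(F^TP_1FP_2)$. Since $R_{V_1}$ and $R_{V_2}$ are identity matrices, Jacobi's identity gives $\det P_l=1/\det R$. So $P_1\otimes P_2$ has determinant $(\det R)^{-s}$ and eigenvalues at least $s^{-2}$. Apply interlacing again.

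(b) Use the coordinates $y_{ii'}=v_iv_{i'}\Delta_{ii'}$. Then $v_i(\Delta v)_i$ is the sum of $y$ over the edges at $i$, and $v^T\Delta v$ is twice the sum over all edges. The unsigned incidence matrix of a connected graph has rank $s-1$ if the graph is bipartite and $s$ otherwise; that is, rank $2w-2$.

Take as new coordinates the total sum, $2w-3$ of the vertex sums, and enough individual entries to complete a basis. They lie in intervals of lengths $O(r\tau)$, $O(r\sqrt\tau)$ and $O(r)$, respectively. Multiply these lengths.

(c) Tile space by translates of a box $P$ with $P-P\subseteq\mathcal E$ and $\operatorname{vol}P\ge c\operatorname{vol}\mathcal E$. At most $C\ell^k/\operatorname{vol}\mathcal E$ tiles meet $\mathcal Q$. A tile containing such an $x$ lies in $x+\mathcal E$, so its intersection with $[-1,1]^k$ has volume at most $\beta$. ∎

### B. Limits on the Adversary

When traces are short, a group hides among tuples of unrelated traces. The proof uses the planting change of measure (see, e.g., [12]). We need high moments because the error must be smaller than $1/n$.

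**Lemma 4.** For fixed $m$ and the informed adversary, every user is exposed with probability at most $n^{-a_0+o(1)}$, where $a_0=\min\{2\nu/m,\ 2s/(2s-1)\}$.

*Proof.* Let $u$ be vertex $i$ of group 1. Put $\sigma=1/(8s)$ and $Q=\mathcal N(0,(1-\sigma)I_m)$.

*Step 1: Decoys.* If $R^j\succeq(1-\sigma/2)I$, the law of the traces of group $j$ is at least $cQ^{\otimes s}$. It is therefore a mixture with the component $Q^{\otimes s}$ of weight $c$. Call group $j\ne1$ a *decoy* if it uses this component. Except with negligible probability, there are at least $cn$ decoys; we condition on their identities and on the parameters.

Let $\mathcal K'$ also reveal which groups are decoys, and the pseudonyms of all users outside group 1 and the decoys. Let $\mathcal T$ be the set of ordered $s$-tuples of distinct remaining pseudonyms. Let $\ell$ be the density of the traces of group 1 with respect to $Q^{\otimes s}$. The posterior probability that group 1 occupies $T\in\mathcal T$ is proportional to $\ell(\mathbf Y_T)$. The remaining traces have density

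$$Z=|\mathcal T|^{-1}\sum_T\ell(\mathbf Y_T)$$

with respect to i.i.d. sampling from $Q$. We write $\mathbb E_Q$ for expectation under this sampling.

*Step 2: Truncation.* For traces $x$ of group 1, put $\xi=\sum_k|R^{-1/2}(x(k)-\mu)|^2$. Define $\xi_S\le\xi$ in the same way for the marginal on $S$. Since $R_S\preceq|S|I$, we have $|x_S|^2\le(1+\sigma)|S|\xi_S+C$. Also,

$$\frac{1+\sigma}{1-\sigma}|S|-1\le|S|-\frac12\le|S|\Big(1-\frac1{2s}\Big).$$

Hence the marginal density ratio satisfies

$$\ell_S(x_S)\le C(\det R_S)^{-m/2}\exp\Big(\frac{|x_S|^2}{2(1-\sigma)}-\frac{\xi_S}2\Big)\le C\Lambda^{|S|},\qquad
\Lambda:=t(R)^{-m/2}e^{(1-\frac1{2s})\xi/2}.$$

For the true traces, $\xi$ is $\chi^2_{sm}$ and independent of $\theta$. By Lemma 2(b), $\mathbb E\Lambda^a<\infty$ for $a<a_0$.

Fix $\eta\in(0,1)$, and let $B_1=\{\Lambda>n^{1-\eta}\}$. Then $\mathbb P(B_1)\le Cn^{-a(1-\eta)}$. At a further cost of $2\mathbb P(B_1)$, we may assume that $\mathbb P(B_1\mid\theta)\le1/2$. The truncated ratio $g=\ell\,\mathbf 1\{\Lambda\le n^{1-\eta}\}$ then has integral in $[1/2,1]$, and its marginals satisfy

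$$\|g_S\|_\infty\le Cn^{(1-\eta)|S|}.\tag{3}$$

Let $Z_p=|\mathcal T|^{-1}\sum_{T:T(i)=p}g(\mathbf Y_T)$. Then $\mathbb P(\Pi(u)=p,\,B_1^c\mid\mathcal K')=Z_p/Z$.

*Step 3: All $Z_p$ are small.* For fixed $h\ge1$, expand $\sum_p\mathbb E_QZ_p^{h+1}$ as an average over independent uniform tuples $T_0,\dots,T_h$, restricted to those that agree at position $i$.

The last tuple reuses earlier pseudonyms in a set of positions $S\ni i$. A given $S$ occurs with probability at most $C_hn^{-|S|}$. Integrating over the traces in the other positions contributes at most $\|g_S\|_\infty$. By (3) and induction,

$$\sum_p\mathbb E_QZ_p^{h+1}\le C_hn^{-\eta h}.\tag{4}$$

*Step 4: $Z$ is not small.* Split the decoy traces into $\lfloor L\rfloor$ blocks of nearly equal size. The average of $g$ over the tuples in one block has mean at least $1/2$. By (3), its variance is at most $C\sum_{S\ne\emptyset}(Ln^{-\eta})^{|S|}=o(1)$.

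The blocks are independent, so one of these averages is at least $1/4$ except with negligible probability. In that case $Z\ge cL^{-s}$. Changing measure and using (4),

$$\mathbb P\Big(\max_pZ_p>\tfrac\delta2Z,\ Z\ge cL^{-s}\Big)
=\mathbb E_Q\Big[Z;\ \max_pZ_p>\tfrac\delta2Z,\ Z\ge cL^{-s}\Big]
\le C_hL^{sh}n^{-\eta h}.$$

This is $O(n^{-2})$ for large $h$. Apply Lemma 1(a) with $B=B_1\cup\{\max_pZ_p>\delta Z/2\}$, and let $\eta\to0$ and $a\to a_0$. ∎

When traces are longer, a group hides among other groups with similar parameters.

**Lemma 5.** (a) For the informed adversary and $m\le n^{2/d}$, every user is exposed with probability at most $n^{o(1)}(m^{d/2}/n)^{1/w}$.

(b) Let $H$ be complete and $y=m^{s/2}/n\le1$. For the graph-only adversary, every user is exposed with probability at most
$$n^{o(1)}\Big(y^2+\sum_{k=1}^sm^{-k/2}y^{(s+1)/k}\Big).$$

*Proof.* Let $u$ be in group 1, and put $r=L^{-3}m^{-1/2}$ and $\mathcal E=\{x:|R^{-1/2}x|\le r\}$. In (a), call group $j\neq1$ a *partner* if $D(\theta,\theta^j)\le r$. In (b), call it a partner if $\mu^j\in\mu+\mathcal E$ and $R^j\succeq I/2$.

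*Step 1: Swapping with a partner.* Suppose $D(\vartheta,\vartheta')\le Cr$, and a sample satisfies $D(\vartheta,\hat\vartheta)\le\rho$. Whiten so that $\vartheta=(0,I)$ and $\vartheta'=(x,I+\Delta)$. Let $\bar z$ and $W$ be the first and second sample moments, and let $P=(I+\Delta)^{-1}$. The log-likelihood ratio of $\vartheta'$ to $\vartheta$ is

$$\tfrac m2\big[\log\det P+\operatorname{tr}((I-P)W)+2x^TP\bar z-x^TPx\big]=O\big(mr^2+mr(\rho+\rho^2)\big)=o(1).$$

A *configuration* lists the ordered pseudonyms of every group and, in (b), its correlation matrix. Let $\phi_j$ exchange the entries of groups 1 and $j$. Call a configuration *good* if (1) holds and there are at least $L$ partners. By the display and the bounds on $f$, swapping with a partner multiplies the posterior density of a good configuration by at least $c$.

Fix $p$, and let $\mathcal A$ be the set of good configurations with $\Pi(u)=p$. The sets $\phi_j(\mathcal A)$ are disjoint, because in $\phi_j(\mathcal A)$ the pseudonym $p$ belongs to group $j$. Each $\phi_j$ preserves the reference measure. Hence

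$$cL\,\mathbb P(\mathcal A\mid\mathcal K)\le\sum_j\mathbb P(\phi_j(\mathcal A)\mid\mathcal K)\le1.$$

Let $q(\theta)$ be the probability that a given group is a partner. If $q(\theta)>L^2/n$, the true configuration is good except with negligible probability. By Lemma 1(a), it remains to bound $\mathbb P(q(\theta)\le L^2/n)$.

*Step 2: Part (a).* The matrices $R+\Delta$ in Lemma 3(a), taken with radius $r/2$, lie in $\Omega$. Thus

$$q(\theta)\ge c\,r^{|E|}(\det R)^{w-1/2}\operatorname{vol}\big((\mu+\tfrac12\mathcal E)\cap[-1,1]^s\big).$$

Since $\operatorname{vol}\mathcal E=cr^s\sqrt{\det R}$, Lemma 3(c) gives

$$\mathbb P\big(q(\theta)\le L^2/n\mid R\big)\le\min\Big\{1,\ \frac{CL^2}{nr^d(\det R)^w}\Big\}.$$

Use $\min\{1,x\}\le x^a$ with $a<1/w$, and apply Lemma 2(a).

*Step 3: Part (b).* Here $q(\theta)\ge cU$, where $U=\operatorname{vol}((\mu+\mathcal E)\cap[-1,1]^s)$. So we must bound $\mathbb P(U\le\tilde yr^s)$, where $\tilde y=CL^{2+3s}y$.

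Let $A=\{i:|\mu_i|>1-r\}$ and $k=|A|$. Every $x\in\mathcal E$ has $|x_i|\le r$, so only the coordinates in $A$ can leave the cube. If $A$ is empty, the event forces $\det R\le C\tilde y^2$. By Lemma 2(a), this has probability at most $n^{o(1)}y^2$.

Otherwise put $D_1=\det R_A$ and $D_2=\det R/\det R_A$. Let $\mathcal E_A$ be the projection of $\mathcal E$ to the coordinates in $A$. Over each point of $\frac12\mathcal E_A$, the section of $\mathcal E$ has volume at least $cr^{s-k}\sqrt{D_2}$. The event therefore implies

$$\operatorname{vol}\big((\mu_A+\tfrac12\mathcal E_A)\cap[-1,1]^k\big)\le C\tilde yr^k/\sqrt{D_2}.\tag{5}$$

The ellipsoid $\frac12\mathcal E_A$ contains a ball of radius $cr\sqrt{D_1}$, so (5) requires $D_1^kD_2\le C\tilde y^2$. By Lemma 3(c) with $\ell=r$, the probability of obtaining this set $A$ together with (5), given $R$, is at most $Cr^k\tilde y/\sqrt{D_1D_2}$. For any $\beta\ge0$, the contribution of $A$ is thus at most

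$$Cr^k\,\tilde y^{1+\beta}\;\mathbb E\big[D_1^{-(1+k\beta)/2}D_2^{-(1+\beta)/2}\big].\tag{6}$$

A uniformly random correlation matrix is distributed as the Gram matrix of $s$ independent uniform unit vectors in $\mathbb R^{s+1}$ [13, Sec. 5.1]. Its Cholesky pivots are therefore independent, the $i$th being $\mathrm{Beta}(\frac{s+2-i}2,\frac{i-1}2)$ for $i\ge2$. Ordering $A$ first shows that the expectation in (6) is finite when $\beta<1$ and $1+k\beta<s+2-k$. Let $1+\beta$ increase to $\min\{2,(s+1)/k\}$. ∎

### C. Attacks

The attacks use the following observation. Let $m$ be fixed and $Z(k)=M+\sqrt\tau\,g_k$, where the $g_k$ are independent standard Gaussians, independent of $(M,\tau)$. Suppose $M$ has a bounded density given $\tau$, and $\mathbb P(\tau\le x)\le Cx^a$ with $a<(m-1)/2$. Then

$$\mathbb P\big(\max_k|Z(k)|\le\zeta\big)\le C\zeta^{2a+1}.\tag{7}$$

Indeed, given $\tau$ and $g$, the variable $M$ must lie in an interval of length $2\zeta$. We also need $|g_k-g_1|\le2\zeta/\sqrt\tau$ for all $k\ge2$. This has probability at most $C\,\mathbb E\min\{1,\zeta^2/\tau\}^{(m-1)/2}\le C\zeta^{2a}$.

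First, the adversary looks for two friends whose traces move almost in parallel.

**Lemma 6.** Consider the informed adversary. If $m\in\{2\nu+1,2\nu+2\}$, then $N\ge n^{1-2\nu/m-o(1)}$ w.h.p. If $m=2\nu$, then $\liminf\mathbb P(N\ge1)>0$.

*Proof.* Let the edge $12$ attain $\nu$. Let $G$ be the set of parameters with:

- $1-R_{12}\in[\varepsilon,2\varepsilon]$ and $|\mu_1-\mu_2|\ge1/2$;
- $|R_{1x}-R_{2x}|\le c\sqrt\varepsilon$ for all $x\ne1,2$;
- all correlations other than $R_{12}$ at most $c$ in absolute value.

For small $c$ these matrices are positive definite. To see this, replace the first two variables by their sum and difference and rescale to unit variance; all off-diagonal entries become $O(c)$. The second condition constrains one coordinate for each of the $\nu-2$ other neighbors of the edge. Hence $\pi_G\asymp\varepsilon^{\nu/2}$.

Conversely, for any edge $ii'$, the bound $1-R_{ii'}\le\tau$ forces $|R_{ix}-R_{i'x}|\le\sqrt{2\tau}$ for all $x$, by Cauchy–Schwarz. Therefore

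$$\mathbb P(1-R_{ii'}\le\tau)\le C\tau^{\nu/2}.\tag{8}$$

If $\theta\in G$, the adversary seeks distinct $p,p'$ with

$$|Y_p(k)-Y_{p'}(k)-(\mu_1-\mu_2)|\le A\sqrt\varepsilon\quad\text{for all }k,$$

and guesses $p$ for vertex 1. It abstains if $\theta\notin G$ or there is no such pair. Assume $A^2\varepsilon\to0$.

The true pair fails the test with probability at most $Ce^{-A^2/8}$, and its reversal passes with probability $o(1)$. An edge of another group passes with probability at most $C(A^2\varepsilon)^{(\nu+1)/2}$, by (7) and (8). For every other pair, the difference has variance at least 1. Given $\theta\in G$, the probability of abstaining or guessing wrongly is thus at most

$$Ce^{-A^2/8}+Cn(A^2\varepsilon)^{(\nu+1)/2}+Cn^2(A^2\varepsilon)^{m/2}+o(1).\tag{9}$$

For $m\in\{2\nu+1,2\nu+2\}$, take $A=\log n$ and $\varepsilon=n^{-4/m-\eta}$ with $\eta>0$ small. Then (9) tends to 0, and Lemma 1(b) applies.

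For $m=2\nu$, take $\varepsilon=an^{-2/\nu}$. Choose a large constant $A$ and then a small constant $a$, so that (9) is at most $(1-\delta)/2$. Vertex 1 of a group in $G$ is then exposed with probability at least $1/2$. The number of such exposed users has mean at least $c$, and is at most a binomial variable with bounded mean. The second moment inequality completes the proof. ∎

Next, the adversary uses a near-linear relation among all members of a group. Parts (b) and (c) adapt the moment matching of [1] to the distance $D$. As in [9], false tuples are classified by how they split among groups.

**Lemma 7.** The following hold w.h.p.

(a) For the informed adversary and fixed $m>2s$, $N\ge n^{1-\max\{2s/m,\,1/w\}-o(1)}$.

(b) For the informed adversary and $L^3\le m\le n^{2/d}$, $N\ge n^{1-o(1)}(m^{d/2}/n)^{1/w}$.

(c) For the graph-only adversary, fixed $\alpha>0$ and $n^{1/s+\alpha}\le m\le n^{2/s}$, $N\ge m^sn^{-1-o(1)}$.

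*Proof.* Give the edges positive weights, and let $R^*$ be the normalized Laplacian of the weighted graph. It lies on the boundary of $\Omega$ and is nonzero on every edge. Its kernel is spanned by the vector of square roots of the weighted degrees. For $s\ge3$, choose the weights so that these degrees are distinct.

Let $G$ consist of the parameters with $|\mu_i-\mu_{i'}|\ge1/s$ for all $i\ne i'$ and

$$R=(1-\lambda)R^\circ+\lambda I,\qquad\lambda\in[\varepsilon,2\varepsilon],$$

where $R^\circ$ ranges over a small fixed neighborhood of $R^*$ in $\partial\Omega$. Polar coordinates about $I$ give $\pi_G\asymp\varepsilon$.

On $G$, the least eigenvalue of $R$ is $\lambda$, the other eigenvalues are at least $c$, and $|R_{ii'}|\ge c$ on the edges. The unit eigenvector $v$ for $\lambda$ has entries at least $c$. For $s\ge3$, these entries differ pairwise by at least $c$.

In each part, the adversary tests all ordered $s$-tuples $T$ of pseudonyms and guesses from any tuple that passes. It abstains if none does, and the informed adversary also abstains if $\theta\notin G$. A false tuple is group 1 in a wrong order, another group in some order, or a *mixed* tuple that meets several groups. Fix a small $\eta>0$. We verify the hypotheses of Lemma 1(b).

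(a) For $s=2$ this follows from Lemma 6, using at most six samples. Let $s\ge3$, $A=\log n$ and $\varepsilon=n^{-\max\{2s/m,1/w\}-\eta}$. The tuple $T$ passes if

$$\Big|\sum_iv_i\big(Y_{T(i)}(k)-\mu_i\big)\Big|\le A\sqrt\varepsilon\quad\text{for all }k,\tag{10}$$

$$\Big|\sum_{i\in S}v_i\big(Y_{T(i)}(1)-Y_{T(i)}(2)\big)\Big|\ge1/A\quad\text{for all }\emptyset\ne S\subsetneq V.\tag{11}$$

The restriction of $v$ to a nonempty proper subset, and any nontrivial permutation of $v$, are at distance at least $c$ from the line through $v$. The corresponding linear combinations within group 1 have variance at least $c$. So w.h.p. the true tuple passes, and its reorderings fail (10).

For another group $j$, the variance in (10) is $\tau=v'^TR^jv'$, where $v'$ is a permutation of $v$. If $\tau\le x$, then $|R^jv'|\le\sqrt{sx}$. Lemma 3(b) with $r=1$ gives $\mathbb P(\tau\le x)\le Cx^{w-1/2}$. Since $w-1/2<s\le(m-1)/2$, (7) applies. The expected number of such tuples that pass is at most $Cn(A^2\varepsilon)^w\to0$.

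For a mixed tuple, let $S$ be the positions filled from one of its groups, and let $\tau$ be the variance of $\sum_{i\in S}v_iY_{T(i)}(1)$. If $\tau<A^{-4}$, then (11) holds with negligible probability. Otherwise the sum in (10) has variance at least $A^{-4}$, so (10) has probability at most $C(A^6\varepsilon)^{m/2}$. There are at most $n^s$ mixed tuples, and $n^s(A^6\varepsilon)^{m/2}\to0$.

(b) Take $\varepsilon=n^{-\eta}(m^{d/2}/n)^{1/w}$, and let $T$ pass if $D(\theta,\hat\theta_T)\le\rho$. Note that $\rho\to0$. Under (1), the true tuple passes, and every passing tuple has $D(\theta,\theta_T)\le5\rho$.

The separated means exclude reorderings of group 1. A mixed tuple has zero covariance on some edge of $H$, because $H$ is connected, so it is excluded. So is another group whose order is not an automorphism of $H$.

In the remaining case, the mean of $T$ lies in a set of volume at most $C\rho^s\sqrt\varepsilon$. The difference $\Delta$ between its covariance and $R$ satisfies

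$$|\Delta|\le C\rho,\qquad|\Delta v|\le C\rho\sqrt\varepsilon,\qquad|v^T\Delta v|\le C\rho\varepsilon.$$

By Lemma 3(b), the expected number of such groups is at most $Cn\rho^d\varepsilon^w=CL^dn^{-\eta w}\to0$.

(c) Take $\varepsilon=m^sn^{-2-\eta}$. The adversary abstains unless the means of group 1 are separated as in $G$. The tuple $T$ passes if

$$|(\hat R_T)_{ii'}|\ge c\ \text{ on every edge},\qquad\det\hat R_T\le C\varepsilon,\qquad|\hat R_T^{-1/2}(\hat\mu_T-\mu)|\le2\rho.$$

Under (1), the true tuple passes whenever $\theta\in G$, for suitable $c$ and $C$. Reorderings of group 1 and mixed tuples are excluded as in (b).

If another group passes, then its correlation matrix has determinant at most $C\varepsilon$. Given this matrix, its mean lies in a set of volume at most $C\rho^s\sqrt\varepsilon$. By Lemma 2(a), a wrong guess has probability at most $n^{1+o(1)}\rho^s\varepsilon^{3/2}=o(\varepsilon)$. ∎

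### D. Main Results

The theorems follow by combining the lemmas. Each upper bound on $N$ comes from the bound on $\mathbb EN$ and Markov's inequality.

**Theorem 1 (The first user).** For the informed adversary, $\mathbb P(N=0)\to1$ if and only if $m<2\nu$ for all large $n$. If $m>2\nu$, then w.h.p. $N\ge n^{1/(2\nu+1)-o(1)}$. For $m\in\{2\nu+1,2\nu+2\}$, w.h.p.
$$N=n^{1-2\nu/m+o(1)}.$$

*Proof.* If $m<2\nu$, then $a_0>1$ in Lemma 4, so $\mathbb EN\to0$. If $m\ge2\nu$, then $a_0=2\nu/m$. The lower bounds come from Lemma 6, since an attack may ignore later samples. ∎

**Theorem 2 (The number of exposed users).** For the informed adversary and $2sw\le m\le n^{2/d}$, w.h.p.
$$N=n^{1+o(1)}\Big(\frac{m^{d/2}}n\Big)^{1/w}.$$
If $H$ is complete multipartite, for example a clique or a star, then also $N=n^{1-2s/m+o(1)}$ w.h.p. for $2s<m\le2sw$.

*Proof.* In the first statement, the upper bound is Lemma 5(a). For $m\ge L^3$, the lower bound is Lemma 7(b). For $m<L^3$, we have $m=n^{o(1)}$, and we apply Lemma 7(a) to the first $2sw$ samples. In a complete multipartite graph $\nu=s$, so the second statement follows from Lemmas 4 and 7(a). ∎

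Lastly, we remove the adversary's knowledge of the correlation coefficients.

**Theorem 3.** Let $H$ be complete, let the adversary be graph-only, and fix $\alpha>0$. If $m\le n^{1/s-\alpha}$, then $N=0$ w.h.p. If $n^{1/s+\alpha}\le m\le n^{2/s}$, then $N=m^sn^{-1+o(1)}$ w.h.p.

*Proof.* Multiply the bound of Lemma 5(b) by $n$. The first term is $ny^2=m^s/n$. With $m=n^\beta$, the $k$th term of the sum has exponent

$$1-\frac{\beta k}2-\Big(1-\frac{\beta s}2\Big)\frac{s+1}k.$$

This is affine in $\beta$. It is negative at $\beta=0$, and also at $\beta=1/s$ because $k/s+(s+1)/k>2$. This proves the first claim.

For $m\ge n^{1/s}$, we have $m^{-1/2}\le y^{1/s}$, so $m^{-k/2}y^{(s+1)/k}\le y^{k/s+s/k}\le y^2$. Hence $\mathbb EN\le m^sn^{-1+o(1)}$, and Lemma 7(c) gives the matching lower bound. ∎

## IV. Discussion

The table compares the number of observations needed in fully connected groups. Powers of $n$ are given up to factors $n^{o(1)}$.

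| Adversary | A given user [1] | The first user |
|---|---|---|
| Graph only | $n^{2/s}$ | $n^{1/s}$ |
| Graph and correlation coefficients | $n^{4/(s(s+1))}$ | $2s$ |

For a given user, knowledge of the correlation coefficients changes an exponent. For the first user, it replaces a power of $n$ by a constant. Theorems 2 and 3 also show that the exponents of [1] are tight for fully connected groups, since below them only a vanishing fraction of users is exposed.

For groups of three mutual friends, a typical user is safe until $m$ is about $n^{1/3}$. Yet $n^{1/7+o(1)}$ users are exposed after 7 observations, and $n^{3/5+o(1)}$ after 15.

Sparse groups can do worse than dense ones. A path on $s\ge3$ vertices has $\nu=3$, so seven observations expose polynomially many users however long the path is. A clique on $s$ vertices protects everyone through $2s-1$ observations. The reason is visible in (8): two users can be almost perfectly correlated only if their correlations with each of their other friends almost agree. Thus additional friends delay the first exposure, even though they hasten the exposure of a typical user.

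The effect requires that nearly singular correlations can occur. If $\det R\ge c$, then $q(\theta)\ge c'r^d$ in the proof of Lemma 5(a). So for $m\le n^{2/d-\alpha}$, w.h.p. no member of any such group is exposed.

Two cases remain open. For graphs that are not complete multipartite, we have bounds but not the exact exponent of $N$ at the finitely many values $2\nu+2<m<2sw$. We have also proved the upper bound for the graph-only adversary only for cliques.

## V. Conclusion

We studied how long anonymization protects a whole population of dependent users with Gaussian traces. When all valid correlations can occur and the adversary knows them, the longest pseudonym lifetime that protects everyone with high probability is exactly $2\nu-1$ samples. It depends on the association graph within a group and not on the size of the population. With longer lifetimes, polynomially many users are exposed well before a typical user is at risk.
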